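# COMMON OPERATORS IN NONMONOTONE VECTOR VARIATIONAL-LIKE INEQUALITIES: PARTIAL ACYCLICITY AND RADEMACHER TYPE

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Nous étudions des inéquations vectorielles de type variationnel sur un convexe compact, pour des applications semi-continues supérieurement à valeurs compactes et partiellement acycliques. Nous obtenons des solutions approchées dont l'erreur ne fait pas intervenir la dimension, ainsi qu'un seuil exact en dimension finie.

ABSTRACT. We study extended generalized vector variational-like inequalities on a compact convex set, with continuous data and an upper semicontinuous compact-valued map. Neither monotonicity nor convexity of the values is assumed. If the values are acyclic in degrees below $p\ge3$, then at some point a single random operator satisfies each inequality with mean violation at most 48 times a Rademacher average of length $p-2$. For normalized problems in an infinite-dimensional Banach space, the best such error is $p^{1/r-1+o(1)}$, where $r$ is the supremum of the types of the space. In Hilbert space the violation has exponentially small tails. In dimension $n$, acyclicity in degrees below $(1-1/k)n$ gives a point at which any $k$ of the inequalities hold exactly for a common operator, and none of these degrees can be omitted.

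## 1. Introduction.

Vector variational inequalities go back to Giannessi [6]. Extending scalar problems of Huang [10] and Jou and Yao [12], Ansari [2] considered a version in which a nonmonotone multivalued map is composed with a nonlinear map. In such problems it matters whether the operator may depend on the point against which it is tested. We ask how much topology is needed to remove this dependence.

Let $X,Y$ be real Hausdorff topological vector spaces, $L(X,Y)$ the space of continuous linear maps, and $K\subset X$ a nonempty compact convex set. The data are maps $T:K\to2^{L(X,Y)}$, $A:L(X,Y)\to L(X,Y)$ and $\eta:K\times K\to X$, and convex cones $C(x)\subset Y$ with nonempty interior. Consider the inequality

$$\langle Aw,\eta(y,x_0)\rangle\notin-\operatorname{int}C(x_0).\tag{1}$$

A point $x_0\in K$ is a *weak solution* if for each test point $y\in K$ some $w\in T(x_0)$ satisfies (1). It is a *strong solution* if one $w\in T(x_0)$ serves every $y$.

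The problem posed in [2] asks for a weak solution, and this is what Fan's lemma [5] provides there. Theorem 2.1 of [2] is worded as the existence of a strong solution, and in that form it fails. Take $K=[-1,1]$, $Y=\mathbb R$, $C(x)=\mathbb R_+$, $A=\mathrm{id}$, $\eta(y,x)=y-x$ and

$$T(x)=\{\operatorname{sgn}x\}\quad(x\ne0),\qquad T(0)=\{-1,1\}.\tag{2}$$

The established route to strong solutions requires convex, contractible or acyclic values [4, 7, 18]. In dimension $n$, the underlying fixed point theorems need conditions only in degrees below $n$; see Gutev [8] and Valov [20]. These are the closest earlier results known to us. They do not apply when the values are acyclic only in degrees below some $p<n$.

We treat this range. Under the compactness and continuity assumptions 1°–4° of Section 2, we prove the following.

- If the values are acyclic below $p\ge3$, there are $x_0$ and a random $w\in T(x_0)$, whose law does not depend on $y$, such that the mean violation of (1) is at most $48R_{p-2}$ for every $y$. Here $R_m$ is a Rademacher average of length $m$ (Theorem 2.1).
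- For normalized problems in an infinite-dimensional Banach space, the power of $p$ given by this bound is optimal. The best error tends to zero if and only if the space has nontrivial type (Theorem 2.2 and Corollary 2.1).
- In Hilbert space, for operators of norm at most one, a violation larger than $t\|\eta(y,x_0)\|$ can be given probability at most $(1-t^2)^{(p-2)/2}$. This exponential rate is optimal (Theorem 2.3).
- If $\dim K=n$ and the values are acyclic below $(1-1/k)n$, there is a point at which any $k$ test points are served exactly by a common operator. Each of these degrees is needed (Theorems 2.4 and 2.5).

The violation is nonnegative, so its mean involves no cancellation, and the first result does not come from convexifying $T$. In example (2), every random operator has mean violation at least $1/2$ at some test point.

**Special cases.**

(i) If $Y=\mathbb R$, $C(x)=\mathbb R_+$ and $\eta(y,x)=y-x$, we have the problem of [10, 12], which we call *scalar*. The violation is then $\langle Aw,x_0-y\rangle_+$.

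(ii) If moreover $T$ is single-valued, then $R_m=0$, and Theorem 2.1 is the classical existence theorem for continuous variational inequalities.

(iii) For $k=1$, Theorem 2.4 needs no acyclicity and gives the weak solutions of [2] in finite dimension. For $k=2$ it needs the degrees below $n/2$. For $k>n$ its hypothesis is the classical one.

Our method is to map the values of $T$ into sets having no cohomology in high degrees and to apply a Vietoris–Begle argument. Several ingredients come from other subjects. Lemma 2.4 belongs to the $p$-convex geometry of Sha, Wu, and Harvey and Lawson; see [9]. The number $n-\lfloor n/k\rfloor$ and the Mayer–Vietoris count in Lemma 2.5 have counterparts for $q$-convexity with corners [3, 15]. Lemma 2.6 is an entropy estimate of Sudakov type; compare [14]. Rademacher type also governs the dimension-free theorems of combinatorial convexity [1, 11], where the parameter is a number of points or sets.

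## 2. Existence theory.

Throughout, $K$ is nonempty, compact and convex, and $L(X,Y)$ has a Hausdorff topology for which $\langle\cdot,\cdot\rangle$ is continuous. We assume that

1° each $C(x)\ne Y$ is a closed convex cone with nonempty interior, and $W(x)=Y\setminus(-\operatorname{int}C(x))$ has closed graph,

2° $T$ is upper semicontinuous with nonempty compact values,

3° $A$ is continuous,

4° $\eta$ is continuous, affine in the first argument, and $\eta(x,x)=0$ for all $x\in K$.

The graph of $W$ is closed if $W$ is upper semicontinuous, as in [2]. By 1°, the graph of $\operatorname{int}C$ is open. A partition of unity therefore gives a continuous $e:K\to Y$ with $e(x)\in\operatorname{int}C(x)$. We fix any such map, taking $e=1$ in scalar problems.

We write $H^q$ for Čech cohomology over a fixed field, $|\cdot|$ for the Euclidean norm, and $s_+=\max(s,0)$. Probability measures on compact spaces are Radon, and $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. Put

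$$B(x)=\{\lambda\in Y^*:\lambda\ge0\text{ on }C(x),\ \lambda(e(x))=1\},$$

$$G=\{(x,w,\lambda):x\in K,\ w\in T(x),\ \lambda\in B(x)\},$$

where $Y^*$ has the weak\* topology. Let $\pi:G\to K$ be the projection and $G_x=\pi^{-1}(x)$. For $g=(x,w,\lambda)$, set

$$\ell_g(u)=-\lambda(\langle Aw,u\rangle),\qquad f(g,y)=\ell_g(\eta(y,x)).$$

Then $f(g,\cdot)$ is affine and $f(g,\pi g)=0$.

**Definition 2.1.** A compact space is *acyclic below $p$* if it is nonempty and its reduced cohomology vanishes in all degrees $q<p$.

**Definition 2.2.** The *violation* of $w\in T(x)$ at $y\in K$ is

$$\delta(x,w,y)=\inf\{s\ge0:\langle Aw,\eta(y,x)\rangle+se(x)\notin-\operatorname{int}C(x)\}.$$

The *Rademacher average of length $m$* of the problem is

$$R_m=\sup_{x,y_1,\dots,y_m\in K}\ \mathbb E\sup_{g\in G_x}\frac1m\sum_{i=1}^m\varepsilon_if(g,y_i).$$

We need six lemmas. The first two are standard scalarization and separation arguments.

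**Lemma 2.1.** *The space $G$ is compact Hausdorff, $(g,u)\mapsto\ell_g(u)$ is continuous, and $G_x$ has the same cohomology as $T(x)$. Moreover,*

$$\delta(x,w,y)=\min_{\lambda\in B(x)}f((x,w,\lambda),y)_+,\tag{3}$$

*and $\delta(x_0,w,y)=0$ if and only if (1) holds.*

*Proof.* The Hahn–Banach theorem shows that $u\notin-\operatorname{int}C(x)$ if and only if $\lambda(u)\ge0$ for some $\lambda\in B(x)$. In particular, the convex set $B(x)$ is nonempty, so $G_x=T(x)\times B(x)$ is homotopy equivalent to $T(x)$.

Since $K$ is compact and the graph of $\operatorname{int}C$ is open, there is a symmetric neighborhood $V$ of $0$ with $e(x)+V\subset C(x)$ for all $x$. Hence every $B(x)$ lies in the polar $V^\circ$. This set is weak\* compact, and evaluation is continuous on $V^\circ\times Y$.

Let $(x_a,\lambda_a)\to(x,\lambda)$ with $\lambda_a\in B(x_a)$. Then $\lambda(e(x))=1$. Each $u\in\operatorname{int}C(x)$ eventually lies in $C(x_a)$, so $\lambda(u)\ge0$. Thus $\lambda\in B(x)$, and $B$ has compact graph. The graph of $T$ is compact by 2°. All the assertions follow. □

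In particular $\pi$ is closed. So a strict inequality between continuous functions that holds on one fibre also holds on nearby fibres.

**Lemma 2.2.** *Let $\mathcal S$ be a family of continuous real functions on $G$, and let $c\in\mathbb R$. Then one of the following holds.*

(a) *There are $x_0\in K$ and a probability measure $\mu$ on $G_{x_0}$ with $\int\varphi\,d\mu\le c$ for all $\varphi\in\mathcal S$.*

(b) *There are $\varphi_1,\dots,\varphi_N\in\mathcal S$ and continuous $\nu_1,\dots,\nu_N:K\to[0,1]$ with sum $1$ such that $\sum_j\nu_j(\pi g)\varphi_j(g)>c$ for all $g\in G$.*

*Proof.* Suppose (a) fails, and fix $x$. By weak\* compactness, there are $\varphi_1,\dots,\varphi_s\in\mathcal S$ for which no probability measure on $G_x$ satisfies all $s$ inequalities. Separate the compact convex hull of $(\varphi_1,\dots,\varphi_s)(G_x)$ from $(-\infty,c]^s$. This gives a convex combination of the $\varphi_j$ that exceeds $c$ on $G_x$, and hence on nearby fibres. A finite partition of unity on $K$ yields (b). □

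**Lemma 2.3.** *Let $p\ge1$ be an integer and $P$ a nonempty finite-dimensional compact convex set. Let $Z$ be a compact Hausdorff space and $\Omega\subset P\times\mathbb R^N$ a compact set. Assume that*

(i) *$\pi:Z\to P$ is continuous and its fibres are acyclic below $p$,*

(ii) *each fibre $\Omega_x$ has $H^q(\Omega_x)=0$ for all $q\ge p$,*

(iii) *there is a continuous $v:Z\to\mathbb R^N$ with $(\pi g,v(g))\in\Omega$ for all $g\in Z$.*

*Then for every continuous $h:\Omega\to P$ there is $(x,z)\in\Omega$ with $h(x,z)=x$.*

*Proof.* The statement is topological, and trivial if $P$ is a point. So let $P$ be the unit ball of $\mathbb R^n$, $n\ge1$. Let $\pi':\Omega\to P$ be the projection and $\Lambda$ the coefficient field. By (iii), the natural morphism $\Lambda_P\to R\pi_*\Lambda_Z$ factors, in the derived category of sheaves on $P$, as

$$\Lambda_P\longrightarrow R\pi'_*\Lambda_\Omega\longrightarrow R\pi_*\Lambda_Z.$$

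For a proper map, the stalks of the higher direct images are the cohomology groups of the fibres [13, Chapter II]. Apply the truncation $\tau_{\le p-1}$. By (ii), it leaves the first two objects unchanged. By (i), it turns the composite into an isomorphism. Hence the first arrow has a left inverse. Taking compactly supported cohomology over the open ball, we find that

$$\pi'^*:H^n(P,\partial P)\to H^n(\Omega,\pi'^{-1}(\partial P))$$

is injective, and so is nonzero.

Suppose $h(x,z)\ne x$ throughout $\Omega$. Let $r(x,z)$ be the point where the ray from $h(x,z)$ through $x$ leaves the ball. Then $r:\Omega\to\partial P$ is continuous and equals $\pi'$ over $\partial P$. The linear homotopy from $\pi'$ to $r$ gives $\pi'^*=0$, a contradiction. □

**Lemma 2.4** (compare [9]). *Let $p\ge3$ be an integer and let*

$$\Phi(z)=\sum_lc_l\,(|z-a_l|^2+\tau_l)^{-(p-2)/2}$$

*be a finite sum with $a_l\in\mathbb R^N$, $c_l\ge0$ and $\tau_l>0$. Then $H^q(\{\Phi\ge c\})=0$ for all $c>0$ and $q\ge p$.*

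*Proof.* We may assume that some $c_l>0$. On any $p$-dimensional subspace, the Hessian of $(|z-a|^2+\tau)^{-(p-2)/2}$ has trace at most

$$-p(p-2)\,\tau\,(|z-a|^2+\tau)^{-(p+2)/2}<0.$$

So the Hessian of $-\Phi$ has positive trace on every such subspace.

Let $c'\in(0,c)$ be a regular value of $\Phi$. Perturb $-\Phi$ in the interior of the compact manifold $\{\Phi\ge c'\}$ to a Morse function. If the perturbation is $C^2$-small, the trace condition persists, and all critical points have index at most $p-1$. By Morse theory [17], the manifold has the homotopy type of a complex of dimension at most $p-1$. Now let $c'\uparrow c$ through regular values and use the continuity of Čech cohomology. □

**Lemma 2.5.** *Let $n\ge1$ and $k\ge2$. Let each of $Z_1,\dots,Z_s\subset\mathbb R^n$ be a union of $k$ compact convex sets. Then $H^q(\bigcap_iZ_i)=0$ for $q\ge n-\lfloor n/k\rfloor$.*

*Proof.* We first claim the following for arbitrary compact sets $Z_i$ and $c\ge1$. If

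$$H^q\Big(\bigcup_{i\in I}Z_i\Big)=0\quad\text{for all }I\ne\emptyset\text{ and }q\ge c+|I|-1,\tag{4}$$

then $H^q(\bigcap_iZ_i)=0$ for $q\ge c$.

This is clear for $s=1$. For $s>1$, put $Z'=\bigcap_{i<s}Z_i$. By induction, $Z'$ and $Z_s$ have no cohomology in degrees $\ge c$. The sets $Z_i\cup Z_s$, $i<s$, satisfy (4) with $c+1$. So their intersection $Z'\cup Z_s$ has no cohomology in degrees $\ge c+1$. The Mayer–Vietoris sequence proves the claim.

Now put $r=\lfloor n/k\rfloor$, $c=n-r$ and $l=|I|$. The union in (4) consists of $kl$ compact convex sets. By Alexander duality and the nerve theorem, it has no cohomology in degrees $\ge\min(n,kl-1)$. If $l>r$, then $n\le c+l-1$. If $l\le r$, then $(k-1)l\le n-r$, so $kl-1\le c+l-1$. Thus (4) holds. □

**Lemma 2.6.** *Let $\mathcal F$ be a nonempty bounded set of real functions on a finite set $J$, and let $R>0$. Assume that*

$$\mathbb E\sup_{\varphi\in\mathcal F}\frac1m\sum_{i=1}^m\varepsilon_i\varphi(j_i)\le R\quad\text{for all }j_1,\dots,j_m\in J.$$

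*Then, for every probability measure $\nu$ on $J$, the set $\mathcal F$ is covered by at most $2^m$ closed $L^1(\nu)$-balls of radius $6R$ with centres in $\mathcal F$.*

*Proof.* Draw $j_1,\dots,j_m$ independently from $\nu$, and let $\psi$ range over $\mathcal F-\mathcal F$. The symmetrization and contraction inequalities [19, Lemmas 26.2 and 26.9] give, respectively, the first two steps of

$$\mathbb E\sup_\psi\Big(\int|\psi|\,d\nu-\frac1m\sum_i|\psi(j_i)|\Big)\le\frac2m\mathbb E\sup_\psi\sum_i\varepsilon_i|\psi(j_i)|\le\frac2m\mathbb E\sup_\psi\sum_i\varepsilon_i\psi(j_i)\le4R.$$

Fix a sample for which the supremum on the left is at most $4R$. Put

$$S=\{(\varphi(j_i))_{i\le m}:\varphi\in\mathcal F\},\qquad D=\Big\{z\in\mathbb R^m:\frac1m\sum_i|z_i|\le R\Big\},\qquad L=\overline{\operatorname{conv}}\,S+D.$$

Let $L'$ be the Minkowski average of the $2^m$ images of $L$ under coordinate sign changes. For each sign vector $\sigma$,

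$$\max_{z\in L'}\frac{\sigma\cdot z}m=\mathbb E\max_{z\in L}\frac{\varepsilon\cdot z}m\le2R.$$

Hence $L'\subset2D$. By the Brunn–Minkowski inequality, $\operatorname{vol}L\le\operatorname{vol}L'\le2^m\operatorname{vol}D$.

A maximal disjoint family of translates $s+D$, $s\in S$, therefore has at most $2^m$ members. The corresponding sets $s+2D$ cover $S$. Passing from the sample to $\nu$ adds at most $4R$ to each distance. □

We now prove the main existence theorem.

**Theorem 2.1.** *Assume 1°–4°, and let every $T(x)$ be acyclic below an integer $p\ge3$. Then there exist $x_0\in K$ and a probability measure $\mu$ on $T(x_0)$ such that*

$$\int\delta(x_0,w,y)\,d\mu(w)\le48R_{p-2}\quad\text{for all }y\in K.$$

*Proof.* Put $m=p-2$. Apply Lemma 2.2 to the functions $f(\cdot,y)_+$, $y\in K$, with the constant $48R_m$. In case (a), project the measure to $T(x_0)$ and use (3). It remains to exclude (b).

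In that case there are $y_1,\dots,y_N\in K$ and continuous weights $\nu_j$ with $\sum_j\nu_j(\pi g)f(g,y_j)_+>48R_m$ on $G$. By compactness we can choose $R>R'>R_m$ and $\kappa>0$ such that

$$\sum_j\nu_j(\pi g)f(g,y_j)_+>M:=\big(\sqrt{48R}+\kappa\sqrt N\big)^2\quad\text{for all }g\in G.\tag{5}$$

Put $\tau=R-R'$ and $P=\operatorname{conv}\{y_1,\dots,y_N\}$. For $x\in P$ and $g$ in any fibre of $G$, define $b(x,g),v(x,g)\in\mathbb R^N$ by

$$b_j(x,g)=\nu_j(x)f(g,y_j),\qquad v_j=\operatorname{sgn}(b_j)|b_j|^{1/2}.$$

These maps are continuous. Considering equal and opposite signs separately, we get

$$|v(x,g)-v(x,g')|^2\le2\sum_j\nu_j(x)\,|f(g,y_j)-f(g',y_j)|.\tag{6}$$

*Step 1: local nets.* Fix $\bar x\in P$. Apply Lemma 2.6, with the constant $R'$ and the measure $\nu(\bar x)$, to the functions $j\mapsto f(g,y_j)$, $g\in G_{\bar x}$. By (6), there is a set $S\subset G_{\bar x}$ of at most $2^m$ points such that each $g\in G_{\bar x}$ satisfies $|v(\bar x,g)-v(\bar x,g')|^2\le12R'$ for some $g'\in S$.

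Since $f(g',\bar x)=0$ for $g'\in S$, the following strict inequalities hold at $x=\bar x$. They therefore hold for all $x$ in a neighborhood $U$ of $\bar x$ in $P$:

$$\min_{g'\in S}|v(x,g)-v(x,g')|^2+\tau<12R\quad\text{for all }g\in G_x,\tag{7}$$

$$\sum_jb_j(x,g')_+>M+|f(g',x)|\quad\text{for all }g'\in S.\tag{8}$$

Cover $P$ by finitely many such neighborhoods $U_i$, with sets $S_i$. Let $(\psi_i)$ be a subordinate partition of unity.

*Step 2: the enclosing set.* Define

$$\Phi(x,z)=\sum_i\frac{\psi_i(x)}{|S_i|}\sum_{g'\in S_i}\big(|z-v(x,g')|^2+\tau\big)^{-m/2},$$

$$\Omega=\{(x,z)\in P\times\mathbb R^N:\Phi(x,z)\ge(48R)^{-m/2}\}.$$

The set $\Omega$ is compact, because $\Phi\to0$ uniformly as $|z|\to\infty$. By Lemma 2.4, its fibres have no cohomology in degrees $\ge p$. For $x\in P$ and $g\in G_x$, (7) gives

$$\Phi(x,v(x,g))\ge2^{-m}(12R)^{-m/2}=(48R)^{-m/2}.$$

So Lemma 2.3 applies to $Z=\pi^{-1}(P)$ and the map $g\mapsto v(\pi g,g)$.

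*Step 3: a map without coincidences.* Put $\chi(s)=\min(1,s_+/\kappa)$ and $\rho_j(x,z)=\nu_j(x)\chi(z_j)$. Let $(x,z)\in\Omega$. The coefficients in $\Phi$ have sum $1$, so there are $i$ with $x\in U_i$ and $g'\in S_i$ such that $|z-v(x,g')|^2\le48R$. Write $b=b(x,g')$ and $v=v(x,g')$. For each $j$,

$$(b_j)_+-\chi(z_j)b_j\le(|z_j-v_j|+\kappa)^2.\tag{9}$$

Indeed, the left side is at most $v_j^2$. It is nonzero only if $v_j>0$ and $z_j<\kappa$, or if $v_j<0$ and $z_j>0$. In both cases $|v_j|\le|z_j-v_j|+\kappa$.

The right sides of (9) have sum at most $(|z-v|+\kappa\sqrt N)^2\le M$. So (8) gives

$$\sum_j\rho_j(x,z)f(g',y_j)>|f(g',x)|.$$

In particular $0<\sum_j\rho_j\le1$ on $\Omega$, and $h=\sum_j\rho_jy_j/\sum_j\rho_j$ is a continuous map from $\Omega$ to $P$. Since $f(g',\cdot)$ is affine, we have $f(g',h(x,z))>|f(g',x)|$. Thus $h(x,z)\ne x$ for every $(x,z)\in\Omega$, contrary to Lemma 2.3. □

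When $X$ is normed, we use the further assumption

5° $\|u\|e(x)+\langle Aw,u\rangle\in C(x)$ for all $u\in X$, $x\in K$ and $w\in T(x)$.

It gives $\|\ell_g\|\le1$ for all $g\in G$. In scalar problems it says that $\|Aw\|\le1$. Call a problem *normalized* if it satisfies 1°–5° and $\|\eta\|\le1$ on $K\times K$. Let $\Delta_p(X)$ be the supremum of

$$\inf_{x_0,\mu}\ \sup_{y\in K}\int\delta(x_0,w,y)\,d\mu(w)$$

over all normalized problems in $X$ with values acyclic below $p$. Here $\mu$ ranges over the probability measures on $T(x_0)$. Put

$$\alpha_m(X)=\sup_{\|u_i\|\le1}\ \min_{\sum|a_i|=1}\Big\|\sum_{i=1}^ma_iu_i\Big\|,\qquad\beta_m(X)=\sup_{\|u_i\|\le1}\mathbb E\Big\|\frac1m\sum_{i=1}^m\varepsilon_iu_i\Big\|.$$

**Theorem 2.2.** *For every normed space $X$ and every integer $p\ge3$,*

$$\tfrac1{16}\,\alpha_{8p}(X)\le\Delta_p(X)\le48\,\beta_{p-2}(X).$$

*The lower bound holds already for scalar problems with $A=\mathrm{id}$.*

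*Proof.* A normalized problem has $R_m\le\beta_m(X)$, so Theorem 2.1 gives the upper bound.

For the lower bound, let $0<\alpha<\alpha_{8p}(X)$. Choose $8p$ vectors $u_i^\pm$, $1\le i\le4p$, in the unit ball such that $\|\sum a_i^\pm u_i^\pm\|\ge\alpha\sum|a_i^\pm|$ for all coefficients. Let $K$ be the simplex with vertices $\frac12u_i^\pm$. Its diameter is at most $1$. For $x\in K$ with barycentric coordinates $x_i^\pm$, put

$$d_i=x_i^+-x_i^-,\qquad m_i=x_i^++x_i^-,\qquad\sigma_i=\min(1,pm_i).$$

Let $\Xi(x)$ be the set of $\xi\in[-1,1]^{4p}$ such that $\xi_id_i=|d_i|$ for all $i$ and $|\xi_i|<1$ for at most $p$ indices. The map $\Xi$ has compact graph. Each $\Xi(x)$ is the $p$-skeleton of a face of the cube, so it is acyclic below $p$. Define

$$F_i^\pm(x,\xi)=\mp\xi_i+1-|\xi_i|-\sigma_i\in[-2,2].$$

For $\xi\in\Xi(x)$ we have

$$\sum_{i,\pm}x_i^\pm F_i^\pm=\sum_i\big(-|d_i|+m_i(1-|\xi_i|-\sigma_i)\big)\le\sum_{i:\,|\xi_i|<1}m_i(1-\sigma_i)\le\frac14,\tag{10}$$

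because $m_i(1-\sigma_i)\le1/(4p)$. Also, some index $i=i(x)$ has $m_i\le1/(4p)$. For this index and every $\xi$,

$$\max(F_i^+,F_i^-)=1-\sigma_i\ge\tfrac34.\tag{11}$$

There is a norm-continuous map $F\mapsto w(F)$ from $[-2,2]^{8p}$ to the unit ball of $X^*$ with $\langle w(F),u_i^\pm\rangle=-\alpha F_i^\pm/2$ for all $i$. To obtain it, use the Hahn–Banach theorem at the vertices of the cube and interpolate affinely in each coordinate. Put

$$T(x)=\{w(F(x,\xi)):\xi\in\Xi(x)\}.$$

Then $T$ has compact graph. Since $F_i^--F_i^+=2\xi_i$, the set $T(x)$ is homeomorphic to $\Xi(x)$.

By (10) and (11), every $w\in T(x)$ has violation at least $\alpha/8$ at one of the two points $\frac12u_{i(x)}^\pm$. So every probability measure on $T(x)$ has mean violation at least $\alpha/16$ at one of them. □

Recall that $X$ has *type* $r\in[1,2]$ if $\mathbb E\|\sum\varepsilon_iu_i\|\le c\,(\sum\|u_i\|^r)^{1/r}$ for some $c$ and all finite families $(u_i)$.

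**Corollary 2.1.** *Let $X$ be an infinite-dimensional Banach space and $r_X$ the supremum of its types. Then*

$$\lim_{p\to\infty}\frac{\log\Delta_p(X)}{\log p}=\frac1{r_X}-1.$$

*Moreover, $\Delta_p(X)\to0$ if and only if $r_X>1$. If $X$ has type $r_X$, then $\Delta_p(X)$ lies between two positive multiples of $p^{1/r_X-1}$.*

*Proof.* Type $r$ gives $\beta_m(X)\le c\,m^{1/r-1}$. By the Maurey–Pisier theorem [16], $X$ contains $(1+\epsilon)$-isomorphic copies of $\ell_{r_X}^m$ for all $m$ and all $\epsilon>0$. Hence $\alpha_m(X)\ge m^{1/r_X-1}$. Now apply Theorem 2.2. In particular, if $r_X=1$, then $\Delta_p(X)\ge1/16$ for every $p\ge3$. □

In Hilbert space we can control the whole distribution of the violation.

**Theorem 2.3.** *Let $X$ be a Hilbert space. Assume 1°–5°, and let every $T(x)$ be acyclic below an integer $p\ge3$. Then there exist $x_0\in K$ and a probability measure $\mu$ on $T(x_0)$ such that*

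$$\mu\{w:\delta(x_0,w,y)>t\|\eta(y,x_0)\|\}\le(1-t^2)^{(p-2)/2}\quad\text{for all }y\in K,\ 0<t<1.$$

*Proof.* Put $\gamma=(p-2)/2$. For $y\in K$, $s>0$ and $0<t<1$, define

$$u_{y,s}(x)=\frac{\eta(y,x)}{\|\eta(y,x)\|+s},\qquad\varphi_{y,s,t}(g)=\big(1-2t\,\ell_g(u_{y,s}(\pi g))+t^2\big)^{-\gamma}.$$

These functions are positive and continuous on $G$. Apply Lemma 2.2 to them with the constant $1$.

In case (a), Markov's inequality gives $\mu\{g:\ell_g(u_{y,s}(x_0))\ge t\}\le(1-t^2)^\gamma$. Let $s\downarrow0$, project the measure to $T(x_0)$, and use (3).

Suppose (b) holds, with parameters $(y_j,s_j,t_j)$ and weights $\nu_j$. Write $u_j=u_{y_j,s_j}$. The sets $u_j(K)$ are compact and $\|\ell_g\|\le1$. So there is an orthogonal projection $Q$ of finite rank such that the inequality in (b) still holds with $Qu_j$ in place of $u_j$. Let $v(g)\in QX$ represent the restriction of $\ell_g$ to $QX$. Then $v$ is continuous and $|v|\le1$.

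For $x\in P=\operatorname{conv}\{y_j\}$ and $z\in QX$, put

$$\Phi(x,z)=\sum_j\nu_j(x)\big(1-2t_j\,z\cdot Qu_j(x)+t_j^2|z|^2\big)^{-\gamma}.$$

The expression in parentheses equals $|t_jz-Qu_j(x)|^2+1-|Qu_j(x)|^2$, and $|Qu_j(x)|<1$. Hence $\Phi(x,\cdot)$ has the form required in Lemma 2.4. Since $|v|\le1$, there is $c>1$ with $\Phi(\pi g,v(g))\ge c$ on $\pi^{-1}(P)$. Thus Lemma 2.3 applies to the compact set $\Omega=\{\Phi\ge c\}$.

Put $\rho_j(x,z)=\nu_j(x)\,(z\cdot Q\eta(y_j,x))_+$. Since $c>1$, at each point of $\Omega$ some $\rho_j$ is positive. So $h=\sum\rho_jy_j/\sum\rho_j$ is continuous on $\Omega$. By 4°, $z\cdot Q\eta(h(x,z),x)>0$, and therefore $h(x,z)\ne x$. This contradicts Lemma 2.3. □

The exponential rate in Theorem 2.3 is optimal. Consider the scalar problem on the unit ball of $\mathbb R^{p+1}$ with $A=\mathrm{id}$ and $T(x)=\{w\in S^p:w\cdot x=|x|\}$. If $x_0\ne0$, the probability in the theorem is $1$ at $y=0$. If $x_0=0$, average over $y\in S^p$. For some $y$, the probability is then at least the normalized measure of the cap $\{w_1>t\}$. For fixed $t$, this measure is $(1-t^2)^{p/2+o(p)}$.

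**Corollary 2.2.** *Under the assumptions of Theorem 2.3, there is $x_0\in K$ with the following property. For all $k\ge2$ and $y_1,\dots,y_k\in K$, some $w_0\in T(x_0)$ satisfies*

$$\delta(x_0,w_0,y_j)\le\sqrt{\frac{2\log k}{p-2}}\ \|\eta(y_j,x_0)\|,\qquad j=1,\dots,k.$$

*Proof.* Let $t$ denote the square root. If $t\ge1$, the claim follows from 5° and (3). Otherwise $k(1-t^2)^{(p-2)/2}<1$, and we apply Theorem 2.3 and the union bound. □

When no violation is allowed, the required acyclicity grows with the dimension. The last two theorems determine it exactly.

**Theorem 2.4.** *Assume 1°–4°. Let $\dim K=n<\infty$, let $k\ge1$, and let every $T(x)$ be acyclic below $(1-1/k)n$. Then there is $x_0\in K$ with the following property. For all $y_1,\dots,y_k\in K$, some $w_0\in T(x_0)$ satisfies*

$$\langle Aw_0,\eta(y,x_0)\rangle\notin-\operatorname{int}C(x_0)\quad\text{for all }y\in\operatorname{conv}\{x_0,y_1,\dots,y_k\}.$$

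*Proof.* We may assume $n\ge1$. Identify the affine hull of $K$ with $\mathbb R^n$. Then $f(g,y)=v(g)\cdot(y-\pi g)$ for a continuous map $v$ from $G$ into some closed ball $D\subset\mathbb R^n$.

Suppose the conclusion fails. Since $f(g,\cdot)$ is affine, Lemma 2.1 shows that for each $x$ there are $y_1,\dots,y_k$ with $\max_jf(g,y_j)>0$ on $G_x$. By compactness, there are a finite open cover $(U_i)$ of $K$, points $y_{ij}\in K$ and $\kappa>0$ such that

$$\max_{j\le k}f(g,y_{ij})\ge\kappa\quad\text{whenever }\pi g\in U_i.$$

Define

$$\Omega=\Big\{(x,z)\in K\times D:\ \max_{j\le k}z\cdot(y_{ij}-x)\ge\kappa\text{ for every }i\text{ with }x\in U_i\Big\}.$$

This set is compact, because the $U_i$ are open. It contains every point $(\pi g,v(g))$. Put $\rho_{ij}(x,z)=(z\cdot(y_{ij}-x))_+$ and $h=\sum\rho_{ij}y_{ij}/\sum\rho_{ij}$. Then $h:\Omega\to K$ is continuous and $z\cdot(h(x,z)-x)>0$, so $h(x,z)\ne x$.

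If $k\ge2$, put $p=n-\lfloor n/k\rfloor=\lceil(1-1/k)n\rceil$. The fibres of $G$ are acyclic below $p$. By Lemma 2.5, those of $\Omega$ have no cohomology in degrees $\ge p$. This contradicts Lemma 2.3.

If $k=1$, the fibres of $\Omega$ are nonempty and convex. Lemma 2.3 with $Z=\Omega$ and $p=1$ gives the same contradiction. □

**Theorem 2.5.** *Let $n\ge1$, $k\ge2$ and $0\le q<(1-1/k)n$ be integers. There is a scalar problem in $\mathbb R^n$ satisfying 1°–4° such that*

(i) *each $T(x)$ is a point or a round $q$-sphere,*

(ii) *for every $x_0\in K$ there are $y_1,\dots,y_k\in K$ such that no $w\in T(x_0)$ satisfies (1) at all of them.*

*Proof.* Put $r=n-q$. Then $kr\ge n+1$, so $q+1\le(k-1)r$. Hence there is an orthogonal decomposition $E=\mathbb R^{q+1}=E_1\oplus\dots\oplus E_r$ with $0\le\dim E_i\le k-1$. Write $\xi_i$ for the component of $\xi\in E$ in $E_i$.

Let $E'=\{b\in\mathbb R^r:\sum b_i=0\}$, so that $X=E\oplus E'$ has dimension $n$. Let $K$ be the product of the unit balls of $E$ and $E'$. Identify $X^*$ with $X$, and define

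$$T(a,b)=\{(\xi,b):|\xi|=1,\ \xi\cdot a=|a|\},$$

$$A(\xi,b)=(\xi,b+\theta(\xi)),\qquad\theta_i(\xi)=\frac{|\xi|^2}r-|\xi_i|^2.$$

Then $\theta(\xi)\in E'$, the map $T$ has compact graph, and (i) holds. For $|\xi|=1$ we have $|\theta(\xi)|^2=\sum|\xi_i|^4-1/r<1$.

Let $x_0=(a,b)$. If $a\ne0$, then (1) fails at $y=(0,b)$. If $a=0$ and $|b|=1$, then (1) fails at $y=0$ for every $w\in T(x_0)$, because $(b+\theta(\xi))\cdot b>0$.

In the remaining case, $a=0$ and $x_0$ is an interior point of $K$. Choose $i$ with $b_i\ge0$. Choose $s_1,\dots,s_k\in E_i$ whose convex hull contains the unit ball of $E_i$. Let $d\in E'$ represent the $i$-th coordinate functional on $E'$. For small $\epsilon>0$, the points $y_j=x_0-\epsilon(s_j,d)$ lie in $K$. Every $w=(\xi,b)\in T(x_0)$ then satisfies

$$\max_j\langle Aw,x_0-y_j\rangle\ge\epsilon\Big(|\xi_i|+b_i+\frac1r-|\xi_i|^2\Big)>0.$$

This proves (ii). □

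## Résumé substantiel en français.

Nous cherchons à satisfaire l'inéquation (1) avec un opérateur qui ne dépend pas du point test. L'ensemble $K$ est convexe compact, et les données vérifient les hypothèses 1°–4°.

Si les valeurs de $T$ sont acycliques en degrés $q<p$, où $p\ge3$, il existe $x_0\in K$ et une probabilité sur $T(x_0)$ dont la violation moyenne est au plus $48R_{p-2}$ en chaque point test (théorème 2.1). Pour les problèmes normalisés dans un espace de Banach de dimension infinie, l'erreur optimale est $p^{1/r_X-1+o(1)}$, où $r_X$ est la borne supérieure des types de l'espace (théorème 2.2 et corollaire 2.1). Dans un espace de Hilbert, sous l'hypothèse 5°, on obtient une inégalité de concentration dont le taux exponentiel est optimal (théorème 2.3).

Enfin, si $\dim K=n$, l'acyclicité en degrés $q<(1-1/k)n$ fournit un point où $k$ inéquations quelconques sont vérifiées exactement par un même opérateur. Aucun de ces degrés ne peut être omis (théorèmes 2.4 et 2.5).

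## REFERENCES

1. K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai, *Theorems of Carathéodory, Helly, and Tverberg without dimension*, Discrete Comput. Geom. **64** (2020), 233–258.
2. Q. H. Ansari, *Extended generalized vector variational-like inequalities for nonmonotone multivalued maps*, Ann. Sci. Math. Québec **21** (1997), 1–11.
3. K. Diederich and J. E. Fornæss, *Smoothing q-convex functions and vanishing theorems*, Invent. Math. **82** (1985), 291–305.
4. S. Eilenberg and D. Montgomery, *Fixed point theorems for multi-valued transformations*, Amer. J. Math. **68** (1946), 214–222.
5. K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann. **142** (1961), 305–310.
6. F. Giannessi, *Theorems of alternative, quadratic programs and complementarity problems*, Variational Inequalities and Complementarity Problems, Wiley, Chichester, 1980, pp. 151–186.
7. L. Górniewicz and A. Granas, *Some general theorems in coincidence theory I*, J. Math. Pures Appl. **60** (1981), 361–373.
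8. V. Gutev, *A fixed point theorem for $UV^n$ usco maps*, Proc. Amer. Math. Soc. **124** (1996), 945–952.
9. F. R. Harvey and H. B. Lawson, Jr., *p-convexity, p-plurisubharmonicity and the Levi problem*, Indiana Univ. Math. J. **62** (2013), 149–169.
10. T. C. Huang, *Extended generalized variational inequalities*, Comput. Math. Appl. **26** (1993), 21–30.
11. G. Ivanov and V. Kadets, *Optimality of no-dimensional bounds in Banach spaces*, arXiv:2607.04093 (2026).
12. C. R. Jou and J. C. Yao, *Extension of generalized multi-valued variational inequalities*, Appl. Math. Lett. **6** (1993), 21–25.
13. M. Kashiwara and P. Schapira, *Sheaves on Manifolds*, Springer, Berlin, 1990.
14. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.
15. K. Matsumoto, *On the cohomological completeness of q-complete domains with corners*, Nagoya Math. J. **168** (2002), 105–112.
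16. B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math. **58** (1976), 45–90.
17. J. Milnor, *Morse Theory*, Princeton University Press, Princeton, 1963.
18. R. Saigal, *Extension of the generalized complementarity problem*, Math. Oper. Res. **1** (1976), 260–266.
19. S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, Cambridge, 2014.
20. V. Valov, *Homological selections and fixed-point theorems*, arXiv:1605.03265 (2016).
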